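\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Which Devices to Insure: A Complexity Classification of Per-Device Coverage in the Centralized \texttt{FlipIn} Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \texttt{FlipIn} framework of Zhang and Zhu prices cyber insurance for Internet of Things (IoT) devices that are contested in periodic \texttt{FlipIt} games and coupled by linear influence. For a centralized defender of identical devices, the optimal contract covers half of the loss if a certain risk ratio exceeds $\frac12+\frac{\sqrt2}{4}\approx0.854$, and no contract is profitable otherwise. We determine how far this result extends when the devices differ and each may have its own linear coverage level. We classify the problem for every fixed finite set of rational risk ratios. If all ratios lie on one side of $0.854$, the closed form survives. Otherwise, the complexity is decided by the largest ratio below $1$. If this ratio is below an algebraic number close to $0.614$, the optimal profit has a constant-factor approximation but, unless $\mathrm P=\mathrm{NP}$, no approximation scheme. Between this number and $(4+\sqrt7)/9\approx0.738$, insurability can be decided in polynomial time, yet it is NP-hard to earn a $2^{-N}$ fraction of the optimal profit on $N$ devices. Above $(4+\sqrt7)/9$, insurability itself is NP-hard. Each lower bound uses only two risk ratios.
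\end{abstract}

\begin{IEEEkeywords}
Cyber Insurance, Internet of Things, \texttt{FlipIt} Game, Influence Network, Insurability, Hardness of Approximation
\end{IEEEkeywords}

\section{Introduction}
\label{sec:Intro}
An IoT installation seldom consists of one kind of device. Cameras, routers and controllers differ in what they cost to reset and in how much harm an intruder can do with them. An insurer of such an installation may wish to cover some devices and exclude others. These choices interact, because covering the loss at one device weakens the owner's incentive to defend every device that can cause that loss.

Zhang and Zhu \cite{flipin} have introduced \texttt{FlipIn} to study insurance against advanced persistent threats (APTs) on such networks. They solve two scenarios in closed form: one defender per device, and a centralized defender of identical devices. In both, the answer depends on a single number $\delta$, which we call the risk ratio. It compares the attacker's value per unit cost with the defender's. Insurance is profitable exactly when $\delta>\frac12+\frac{\sqrt2}{4}$, and the best coverage level is then $\frac12$. For a centralized defender of different devices, they optimize one common coverage level numerically.

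In this paper, we ask whether a comparable characterization exists for that defender when each device has its own coverage level, as it does in their distributed scenario. We keep their periodic strategies, linear costs and linear influence. The answer is governed by three constants:
\begin{equation}
\label{eq:theta}
\theta_1\approx0.614,\qquad \theta_2=\frac{4+\sqrt7}{9},\qquad \theta_3=\frac12+\frac{\sqrt2}{4},
\end{equation}
where $\theta_1$ is the root of $(1+\delta^2)^2=8\delta(1-\delta)$ in $(\frac13,1)$. Only $\theta_3$ appears in \cite{flipin}.

Fix a finite set $\Delta$ of permitted rational risk ratios. If $\Delta$ lies on one side of $\theta_3$, the closed form holds on every network. Otherwise, let $\bar\delta$ be the largest element of $\Delta$ below $1$. Assuming $\mathrm P\ne\mathrm{NP}$, we prove the following classification for networks of $N$ devices.
\begin{center}
\begin{tabular}{c|c|c}
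\hline
Range & Insurability & Fraction of optimal profit\\
 & & in polynomial time\\ \hline
$\bar\delta<\theta_1$ & polynomial & some constant, not every\\
$\theta_1<\bar\delta<\theta_2$ & polynomial & not even $2^{-N}$\\
$\theta_2<\bar\delta$ & NP-hard & no positive fraction\\ \hline
\end{tabular}
\end{center}

Thus, any two risk ratios on opposite sides of $\theta_3$ already rule out an efficiently computable optimal contract. The lower bounds hold at every prescribed strength of network influence if loss parameters may vary. For strong influence, they also hold when devices differ only in their defense costs, which is the kind of heterogeneity in the third experiment of \cite{flipin}. In the last row, it is hard even to decide whether half coverage of some subset of devices is profitable. In the first two rows, although the profit is not concave, a network is insurable if and only if a small amount of coverage on a single device is profitable.

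\subsection{Organization of the Paper}
Section \ref{sec:Related} reviews earlier work, and Section \ref{sec:Form} states the model. Section \ref{sec:Overview} expresses the profit as a sum of functions of one variable. Sections \ref{sec:Easy} and \ref{sec:Hard} give the algorithms and the lower bounds. Section \ref{sec:Num} contains two examples, and Section \ref{sec:Con} concludes. The main symbols are listed below.
\begin{center}
\begin{tabular}{c|l}
\hline
\multicolumn{2}{c}{Summary of Notations}\\ \hline
$w_{nm}$, $w^*_{nm}$, $\eta$ & Influence Weights, Discount Ratio\\
$s_n$, $u_n$ & Coverage Level, Effective Coverage\\
$\Gamma_n$, $\delta_n$ & Exposure, Risk Ratio\\
$f_\delta$, $q_\delta$ & Unit Profit, Its Slope at Zero\\
$\Pi$, $\Pi^*$ & Profit, Optimal Profit\\ \hline
\end{tabular}
\end{center}

\section{Related Works}
\label{sec:Related}
The closest work is \cite{flipin}, from which we take the model, the equilibrium at a single node, and the threshold $\theta_3$. It builds on the \texttt{FlipIt} game of van Dijk et al.\ \cite{flipit}, on linear influence networks \cite{miura}, and on the bi-level insurance game of Zhang, Zhu and Hayel \cite{bilevel}. Contract design under interdependent risk has also been studied in other models. Khalili et al.\ have examined pre-screening \cite{khalili}, and Cohen et al.\ have proposed a principal-agent mean-field game \cite{cohen}. Surveys can be found in \cite{bohme,awiszus}.

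Several hardness results are known for neighboring problems. Johnson et al.\ have studied the hardness of computing the distribution of the number of compromised nodes \cite{johnson}; Pal et al.\ have proved NP-hardness for writing cyber re-insurance policies that minimize the effects of information asymmetry \cite{pal}; Candogan et al.\ have shown that assigning one of two prices to consumers with network externalities is NP-hard \cite{candogan}. Our problem has known parameters and a profit that is easy to evaluate. We locate the exact parameter values at which its complexity changes, and we are not aware of an earlier result of this kind for cyber insurance.

The form of the classification follows those for constraint satisfaction by Schaefer \cite{schaefer} and Khanna et al.\ \cite{khanna}. Encoding Boolean variables by the optima of a nonconvex function is classical \cite{sahni,murty}. Here the functions are dictated by the game, and every node that a reduction adds is itself available for the insurer to cover.

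\section{Problem Formulation}
\label{sec:Form}
We use the Defender-C scenario of \cite{flipin}. One defender owns nodes $1,\dots,N$, and each node has its own attacker. At node $n$, the two sides move periodically with frequencies $p_{d,n}$ and $p_{a,n}$. The attacker controls the node for a proportion of time
\[
\alpha_n=\begin{cases}
0,&p_{a,n}=0,\\
p_{a,n}/(2p_{d,n}),&p_{d,n}\ge p_{a,n}>0,\\
1-p_{d,n}/(2p_{a,n}),&p_{a,n}>p_{d,n},
\end{cases}
\]
and maximizes $\gamma_{a,n}\alpha_n-c_{a,n}p_{a,n}$.

The influence matrix $\mathbf W=(w_{nm})$ is nonnegative, with zero diagonal and unit row sums. We call $w_{nm}$ the weight of the edge from $n$ to $m$. For a discount ratio $\eta\in(0,1)$, let $(w^*_{mn})=(\mathbf I-\eta\mathbf W^T)^{-1}$. The expected loss at node $m$ is
\[
\mathbb E[X_m]=\gamma_{d,m}\sum_n w^*_{mn}\alpha_n .
\]
The parameters $\gamma_{d,n},\gamma_{a,n},c_{d,n},c_{a,n}$ are positive. All input data are rational numbers written in binary.

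A contract consists of coverage levels $s\in[0,1]^N$ and a premium $T$. Under it, the defender minimizes
\begin{equation}
\label{eq:def}
\sum_m(1-s_m)\mathbb E[X_m]+\sum_n c_{d,n}p_{d,n}.
\end{equation}
Allowing the $s_m$ to differ is our only change to the game. The defender accepts if his equilibrium cost plus $T$ is at most his equilibrium cost without insurance. Let $\Pi(s)$ be the profit $T-\sum_m s_m\mathbb E[X_m]$ at the largest acceptable premium.

\begin{definition}[Insurability]
Let $\Pi^*=\max_s\Pi(s)$. The defender is \emph{insurable} if $\Pi^*>0$.
\end{definition}
Note that $\Pi(0)=0$. Unlike \cite{flipin}, we do not count contracts that only break even.

\begin{definition}[Risk Ratios]
The \emph{exposure} and the \emph{risk ratio} of node $n$ are
\[
\Gamma_n=\sum_m\gamma_{d,m}w^*_{mn},\qquad
\delta_n=\frac{\gamma_{a,n}c_{d,n}}{\Gamma_nc_{a,n}}.
\]
For a finite nonempty set $\Delta$ of positive rationals, a \emph{$\Delta$-network} is one with all $\delta_n\in\Delta$. The set $\Delta$ is \emph{mixed} if $\min\Delta<\theta_3<\max\Delta$. In that case, $\bar\delta=\max\{\delta\in\Delta:\delta<1\}$.
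\end{definition}
The constants in (\ref{eq:theta}) are irrational, so none belongs to $\Delta$. For $\theta_1$, this follows from the rational root theorem.

\section{Overview of Finding the Optimal Contract}
\label{sec:Overview}
The coefficient of $\alpha_n$ in (\ref{eq:def}) is $(1-u_n)\Gamma_n$, where
\begin{equation}
\label{eq:u}
u_n=\frac1{\Gamma_n}\sum_m\gamma_{d,m}w^*_{mn}s_m
\end{equation}
is the \emph{effective coverage} of node $n$. It is a weighted average of the levels $s_m$. The definition of $w^*_{mn}$ gives
\begin{equation}
\label{eq:rec}
\begin{aligned}
\Gamma_n&=\gamma_{d,n}+\eta\textstyle\sum_mw_{nm}\Gamma_m,\\
\Gamma_nu_n&=\gamma_{d,n}s_n+\eta\textstyle\sum_mw_{nm}\Gamma_mu_m .
\end{aligned}
\end{equation}

The game therefore splits into one \texttt{FlipIt} game per node. We use the equilibrium in \cite[Proposition 1]{flipin}. With the index $n$ omitted, it satisfies
\begin{equation}
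\label{eq:equ}
(\alpha,\;c_dp_d)=\begin{cases}
\left(1-\frac{1-u}{2\delta},\ \frac{\Gamma(1-u)^2}{2\delta}\right),&u\ge1-\delta,\\[3pt]
\left(\frac{\delta}{2(1-u)},\ \frac{\Gamma\delta}2\right),&u<1-\delta.
\end{cases}
\end{equation}
As in \cite{flipin}, the first formula is also used at $u=1$, by continuity. Put $h(u)=u(1-u)$ and define, for $u\in[0,1]$,
\begin{equation}
\label{eq:f}
f_\delta(u)=\begin{cases}
\frac{h(u)}{2\delta}-\max\{1-\delta,0\},&u\ge1-\delta,\\[3pt]
-\frac{\delta u}{2(1-u)},&u<1-\delta.
\end{cases}
\end{equation}

\begin{lemma}
\label{lem:profit}
The profit is $\Pi(s)=\sum_n\Gamma_nf_{\delta_n}(u_n)$.
\end{lemma}
\begin{proof}
By (\ref{eq:equ}), the defender's cost $(1-u)\Gamma\alpha+c_dp_d$ at a node equals $\Gamma\min\{\delta,1-u\}$. The node thus adds $\Gamma(\min\{\delta,1\}-\min\{\delta,1-u\})$ to the largest premium and $u\Gamma\alpha$ to the expected payout. The difference is $\Gamma f_\delta(u)$.
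\end{proof}

The slope $q_\delta=f_\delta'(0)$ equals $-\delta/2$ if $\delta<1$ and $1/(2\delta)$ if $\delta\ge1$. The three thresholds arise from comparing $f_\delta(u)$ with $0$, with $q_\delta h(u)$, and with $q_\delta u$.

\begin{lemma}
\label{lem:shape}
The function $f_\delta$ is Lipschitz, $|f_\delta(u)|\le u$, and the following hold.
\begin{itemize}
\item[(a)] If $\delta<1$, then $f_\delta$ is strictly concave on $[0,1-\delta]$ and on $[1-\delta,1]$, but is not concave on $[0,1]$. On the first interval, $f'_\delta\le q_\delta$.
\item[(b)] If $\delta>\theta_3$, the maximum of $f_\delta$ is $f_\delta(\frac12)>0$. If $\delta<\theta_3$, then $f_\delta(u)\le-\kappa_\delta u$ for some $\kappa_\delta>0$.
\item[(c)] If $\delta\notin(\theta_2,1)$, then $f_\delta\le q_\delta h$. If $\delta\in(\theta_2,1)$, then $f_\delta(\frac12)>q_\delta h(\frac12)$.
\item[(d)] If $\delta\notin[\theta_1,1)$, then $(q_\delta u-f_\delta(u))/u^2$ lies between two positive constants on $(0,1]$. If $\delta\in(\theta_1,1)$, then $f_\delta(u)/u$ has a unique maximizer on $(0,1]$. This maximizer is less than $1$, and the maximum exceeds $q_\delta$.
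\end{itemize}
\end{lemma}
\begin{proof}
See Appendix A. Part (b) is essentially the single-node analysis of \cite{flipin}.
\end{proof}

\begin{remark}[One Common Level]
If all $s_n$ equal $t$, then all $u_n$ equal $t$. On each of at most $N+1$ intervals, $(1-t)\Pi$ is then a polynomial in $t$ of degree at most three. Insurability with a common level can thus be decided in polynomial time. The lower bounds below come from the freedom to treat devices differently.
\end{remark}

\section{Cyber Insurance: Tractable Cases}
\label{sec:Easy}
When all nodes prefer the same effective coverage, the conclusions of \cite{flipin} carry over directly.

\begin{proposition}
\label{pro:closed}
If all $\delta_n>\theta_3$, then covering half of every loss is optimal and profitable. If all $\delta_n<\theta_3$, the defender is not insurable.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:shape}(b), the contract $s\equiv\frac12$, respectively $s\equiv0$, maximizes every term in Lemma \ref{lem:profit}.
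\end{proof}

In general, (\ref{eq:u}) shows that the derivative of $\Pi$ with respect to $s_m$ at $s=0$ is $\gamma_{d,m}\mu_m$, where
\[
\mu_m=\sum_nw^*_{mn}q_{\delta_n}.
\]
These numbers are found by solving one linear system. If no risk ratio lies in $(\theta_2,1)$, they decide insurability.

\begin{proposition}[Insurability Test]
\label{pro:test}
Suppose that no $\delta_n$ lies in $(\theta_2,1)$. Then the defender is insurable if and only if $\mu_m>0$ for some $m$.
\end{proposition}
\begin{proof}
If $\mu_m>0$, a small coverage level on node $m$ alone is profitable. Suppose that all $\mu_m\le0$. Take any $s$, and put $H_n=\Gamma_nh(u_n)$. By (\ref{eq:rec}), $u_n$ is a convex combination of $s_n$ and the $u_m$, with weights $\gamma_{d,n}/\Gamma_n$ and $\eta w_{nm}\Gamma_m/\Gamma_n$. Since $h$ is concave and nonnegative,
\[
b_n:=H_n-\eta\sum_mw_{nm}H_m\ge\gamma_{d,n}h(s_n)\ge0 .
\]
Inverting this relation gives $H_n=\sum_mw^*_{mn}b_m$. By Lemma \ref{lem:shape}(c),
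\[
\Pi(s)\le\sum_nq_{\delta_n}H_n=\sum_mb_m\mu_m\le0 . \qedhere
\]
\end{proof}

Below $\theta_1$, we can also approximate the optimal profit.

\begin{proposition}
\label{pro:approx}
If $\Delta\cap(\theta_1,1)=\emptyset$, there are a constant $\rho>0$ and a polynomial-time algorithm that finds a contract with $\Pi(s)\ge\rho\Pi^*$ on every $\Delta$-network.
\end{proposition}
\begin{proof}
For $k>0$, let $Q_k(s)=\sum_n\Gamma_n(q_{\delta_n}u_n-ku_n^2)$. By Lemma \ref{lem:shape}(d), there are rationals $0<k_1\le k_2$, depending only on $\Delta$, such that $Q_{k_2}\le\Pi\le Q_{k_1}$. Let $\rho=k_1/k_2$, and let $s^*$ be optimal. Since $u$ is linear in $s$,
\[
Q_{k_2}(\rho s^*)=\rho\,Q_{k_1}(s^*)\ge\rho\Pi^*.
\]
It therefore suffices to maximize $Q_{k_2}$ over $[0,1]^N$. A concave quadratic with rational coefficients can be maximized exactly over a rational polytope in polynomial time \cite{ktk}.
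\end{proof}

\section{Cyber Insurance: Intractable Cases}
\label{sec:Hard}
In this section, we show that none of the three preceding propositions extends past its threshold, unless $\mathrm P=\mathrm{NP}$. Fix two rational ratios $\delta_-<\theta_3<\delta_+$, and write $f_\pm$ and $q_\pm$ for $f_{\delta_\pm}$ and $q_{\delta_\pm}$. Every construction works in each of two settings:
\begin{itemize}
\item[(F)] the discount ratio is any fixed rational $\eta\in(0,1)$;
\item[(E)] all loss parameters $\gamma_{d,n}$ are equal, and the construction chooses $\eta$ close to $1$.
\end{itemize}
Constants may depend on $\delta_\pm$ and, in (F), on $\eta$.

All reductions start from one problem. An instance is a list of $J$ triples of Boolean variables, with repetitions allowed. A triple is satisfied if exactly two of its entries are true.

\begin{lemma}
\label{lem:gap}
There is $\varepsilon_0\in(0,1)$ such that it is NP-hard to distinguish \emph{yes-instances}, in which some assignment satisfies all triples, from \emph{no-instances}, in which every assignment violates at least $\varepsilon_0J$ triples.
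\end{lemma}
\begin{proof}
This is a standard consequence of the PCP theorem. See Appendix B.
\end{proof}

\subsection{Layered Networks}
Let $\lambda>0$ be a small rational, and in (E) put $\eta=1-\lambda$. Let $r=\eta/(1-\lambda)$. Put $r_0=\eta$ in (F) and $r_0=1$ in (E). In both settings, $r$ and $\eta$ equal $r_0+O(\lambda)$.

Our networks have layers $0$, $1$ and $2$. Layer $0$ consists of pairs of nodes. The two nodes of a pair point to each other with weight $1$, and have ratio $\delta_-$ and loss parameter $1-\eta$. One node of each pair is its \emph{terminal}. A node in layer $j\ge1$ points only to layer $j-1$ and has loss parameter $\lambda r^j$. By (\ref{eq:rec}), nodes in layer $j$ have exposure $r^j$, and
\begin{equation}
\label{eq:layer}
u_n=\lambda s_n+(1-\lambda)\sum_mw_{nm}u_m\quad\text{in layers 1 and 2}.
\end{equation}
We obtain the desired ratios by setting $\gamma_{a,n}=c_{a,n}=1$ and $c_{d,n}=\delta_n\Gamma_n$. In (E), all loss parameters equal $\lambda$ and $c_{d,n}\in\{\delta_-,\delta_+\}$, so there are only two kinds of devices.

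Each node in layer $0$ contributes a number in $[-1,0]$ to $\Pi$, by Lemma \ref{lem:shape}. If both nodes of a pair have coverage level $\ell$, both have effective coverage $\ell$.

A \emph{gadget} is a set of nodes in layers $1$ and $2$, with specified ratios in $\{\delta_-,\delta_+\}$ and rational edge weights. Its layer-$2$ nodes point to its own layer-$1$ nodes. These in turn point to $k$ \emph{input} terminals and one \emph{ground} terminal. Let $x\in[0,1]^k$ and $g\in[0,1]$ be the effective coverages of the inputs and the ground, and write $|x|=\sum_ix_i$. The gadget's contribution $P$ to the profit is determined by $x$, $g$, and the coverage levels of its own nodes.

\begin{definition}
\label{def:real}
A Lipschitz function $F:[0,1]^k\to\mathbb R$ with $F(0)=0$ is \emph{realizable} if, for every $\varepsilon>0$, there are a gadget and constants $M>0$ and $C\ge0$ such that for all sufficiently small $\lambda$:
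\begin{itemize}
\item[(R1)] $P\le M(F(x)+\varepsilon|x|)+C\lambda$ for all $x$, all $g$, and all coverage levels in the gadget;
\item[(R2)] $P\ge M(F(x)-\varepsilon|x|)$ if $g=0$ and all coverage levels in the gadget are zero.
\end{itemize}
The function is \emph{sealed} if one can always take $C=0$.
\end{definition}

The term $C\lambda$ allows for a small profit from covering the gadget's own nodes. A reduction for insurability must exclude even this profit, so it needs sealed functions. By taking copies of a gadget, we may make $M$ as large as we wish.

\begin{lemma}
\label{lem:closure}
The realizable functions are closed under nonnegative linear combinations. They also contain every Lipschitz $F$ such that, for each $\varepsilon>0$, some realizable $F'$ satisfies $|F(x)-F'(x)|\le\varepsilon|x|$. The same statements hold for sealed functions.
\end{lemma}
\begin{proof}
The second statement is immediate from Definition \ref{def:real}. For a combination $\sum_i\omega_iF_i$, take sufficiently accurate gadgets for the $F_i$, with constants $M_i$. Use $\lfloor\omega_iM/M_i\rfloor$ copies of the $i$-th. Since $|F_i(x)|=O(|x|)$, rounding changes the bounds by $O(|x|)$, uniformly in $M$. This is at most $M\varepsilon|x|/2$ for large $M$.
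\end{proof}

\begin{lemma}
\label{lem:real}
Let $p\in\mathbb R^k$ satisfy $p\ge0$ and $\sum_ip_i\le1$.
\begin{itemize}
\item[(a)] For $\delta\in\{\delta_-,\delta_+\}$, the function $f_\delta(p\cdot x)$ is realizable. It is sealed if $\delta<1$.
\item[(b)] If $\delta_+\ge1$ and $0<t<\delta_-\delta_+$, then $(f_-+tf_+)(p\cdot x)$ is sealed.
\item[(c)] Each function $-x_i$ is sealed. If $\delta_+\ge1$, every linear function is realizable.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:closure}, we may assume that $p$ and $t$ are rational. We first build a \emph{module}. Each of its layer-$1$ nodes points to input $i$ with weight $p_i$, and to the ground with the remaining weight. Let $v=p\cdot x+(1-\sum_ip_i)g$.

For (a), the module is one layer-$1$ node of ratio $\delta$. Put $G=f_\delta$ and $M=r_0$. For (b), it has $n_1$ layer-$1$ nodes of ratio $\delta_+$ and $n_2$ layer-$2$ nodes of ratio $\delta_-$, where $n_1/n_2=r_0t$. Each layer-$2$ node points to each layer-$1$ node with weight $1/n_1$. Put $G=f_-+tf_+$, $M=r_0^2n_2$, and $\delta=\delta_-$.

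Let $P_0$ be the module's contribution to the profit. By (\ref{eq:layer}), each of its nodes has $|u_n-v|\le2\lambda$. If the module is uncovered, then $|u_n-v|\le2\lambda v$. Since $r=r_0+O(\lambda)$, there is a constant $C$ with
\begin{equation}
\label{eq:module}
|P_0-MG(v)|\le\begin{cases}C\lambda&\text{always},\\ C\lambda v&\text{if uncovered}.\end{cases}
\end{equation}

Suppose that $\delta<1$, and put $\tau=1-\delta$. We claim that for small $\lambda$ and all coverage levels,
\begin{equation}
\label{eq:seal}
P_0\le MG(v)+(2C/\tau)\lambda v .
\end{equation}
If $v\ge\tau/2$, this follows from the first bound in (\ref{eq:module}). If $v<\tau/2$ and $\lambda\le\tau/4$, every $u_n$ in the module is below $\tau$, whatever the coverage levels. By Lemma \ref{lem:shape}(a), $P_0$ then decreases in the coverage level of each node of ratio $\delta$. In (b), raising the effective coverage of a layer-$1$ node changes $P_0$, including the effect on layer $2$, at a rate of at most
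\[
rq_++r^2(1-\lambda)\frac{n_2}{n_1}q_-=\frac rt\Big(tq_++\frac{\eta}{r_0}q_-\Big).
\]
This is negative for small $\lambda$, because $t<\delta_-\delta_+$ means $tq_++q_-<0$. Hence $P_0$ is largest when the module is uncovered, and the second bound in (\ref{eq:module}) gives (\ref{eq:seal}).

We have $v\le|x|+g$ and $G(v)\le G(p\cdot x)+O(g)$. For small $\lambda$, (\ref{eq:module}) and (\ref{eq:seal}) thus give (R2). They also give (R1), with $C=0$ when $\delta<1$, up to an additional term $Kg$ with $K$ independent of $\lambda$. To remove this term, we add layer-$1$ nodes of ratio $\delta_-$ that point only to the ground. By Lemma \ref{lem:shape}(b), each contributes at most $-r\kappa_{\delta_-}(1-\lambda)g=-\eta\kappa_{\delta_-}g$. Each contributes zero in the situation of (R2). A constant number of them completes the proof of (a) and (b).

Finally, $|f_\pm(\xi x_i)/\xi-q_\pm x_i|=O(\xi)x_i$ as $\xi\downarrow0$. We have $q_-<0$, and $q_+>0$ if $\delta_+\ge1$. Part (c) follows from (a) and Lemma \ref{lem:closure}.
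\end{proof}

\subsection{The Main Reduction}
Given an instance of Lemma \ref{lem:gap}, we create a layer-$0$ pair for each variable, one for a common ground, and one for a \emph{switch}. Layer $0$ has at most $2(3J+2)\le10J$ nodes, so it contributes a number in $[-10J,0]$. For each triple, we attach a copy of one fixed gadget. Its inputs are the terminals of the three variables and of the switch, with parallel edges merged. The network has $N=O(J)$ nodes and total exposure $O(J)$, and $N$ does not depend on $\lambda$.

The next lemma supplies a suitable gadget whenever the ratio $G(u)/u$ of an available function $G$ peaks away from zero.

\begin{lemma}
\label{lem:main}
Let $G$ be $f_-$, $f_+$, or a function $f_-+tf_+$ from Lemma \ref{lem:real}(b). Suppose that $G(u)/u$ has a unique maximizer $u^*$ on $(0,1]$, with $u^*<1$ and maximum $\sigma>G'(0)$. Assume that either
\begin{itemize}
\item[(i)] $G$ is one of the sealed cases of Lemma \ref{lem:real} and $\sigma>0$, or
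\item[(ii)] $\delta_+\ge1$.
\end{itemize}
Let $\ell\in(u^*,1]$. There are a gadget and a constant $C$, with $C=0$ in case (i), such that the following hold for all $\lambda$ below a positive constant. For a yes-instance, some $s\in\{0,\ell\}^N$ has $\Pi(s)\ge J$. For a no-instance, $\Pi^*\le C\lambda J$.
\end{lemma}
\begin{proof}
The function $\varphi(u)=G(u)-\sigma u$ is nonpositive, vanishes exactly at $0$ and $u^*$, and has $\varphi'(0)<0$. Put $a=u^*/\ell<1$, and choose $\beta\in(0,\frac14]$ with $a(1+\beta)\le1$. For $z=(x_1,x_2,x_3,y)\in[0,1]^4$, where $y$ is the switch input, define
\[
\begin{aligned}
\Phi(z)={}&\varphi(ay)+\textstyle\sum_{i=1}^3\varphi(ax_i)\\
&+\varphi\big(a[(1-2\beta)y+\beta(x_1+x_2+x_3)]\big).
\end{aligned}
\]
Then $\Phi\le0$. At a zero of $\Phi$, all four coordinates and the expression in square brackets lie in $\{0,\ell\}$. If $y=0$, that expression is at most $3\ell/4$, so $z=0$. If $y=\ell$, it is positive, so $x_1+x_2+x_3=2\ell$. The zeros are therefore the origin and the three points at which $y$ and two of the $x_i$ equal $\ell$ and the other $x_i$ is $0$.

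Call $z$ \emph{good} if $y$ and two of the $x_i$ exceed $\ell/2$ and the remaining $x_i$ is less than $\ell/2$. The points that are not good form a compact set, on which $\Phi$ vanishes only at the origin. Near the origin, $\varphi'(0)<0$ bounds $\Phi$ above by a negative multiple of $|z|$. Hence there is $\kappa>0$ such that
\begin{equation}
\label{eq:bad}
\Phi(z)\le-\kappa|z|\quad\text{whenever $z$ is not good}.
\end{equation}

Choose $0<\zeta\le\varepsilon_0\kappa/4$, with $\zeta\le\sigma a$ in case (i). Let $F(z)=\Phi(z)+\zeta y$. This is a sum of five terms of the form $G(p\cdot z)$ and a linear function. In case (i), the linear function has nonpositive coefficients. By Lemmas \ref{lem:closure} and \ref{lem:real}, $F$ is realizable, and it is sealed in case (i). Take a gadget for $F$ with $\varepsilon=\zeta\ell/8$ and $M\ge22/(\zeta\ell)$.

For a yes-instance, cover the pairs of the switch and of the true variables at level $\ell$, and cover nothing else. Each gadget has $F(z)=\zeta\ell$ and $|z|\le3$. By (R2), it contributes at least $M\zeta\ell/2\ge11$. Hence $\Pi(s)\ge11J-10J=J$.

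For a no-instance, take any contract. All gadgets see the same value $y$. At a good input, $|z|\le4\le8y/\ell$, so
\[
F(z)+\varepsilon|z|\le2\zeta y .
\]
At any other input, (\ref{eq:bad}), $\varepsilon\le\kappa/2$ and $|z|\ge y$ give
\[
F(z)+\varepsilon|z|\le2\zeta y-\kappa y/2 .
\]
Declare a variable true if its terminal has effective coverage above $\ell/2$. This assignment violates at least $\varepsilon_0J$ triples, and their inputs are not good. Summing (R1) over the gadgets, we obtain
\[
\Pi(s)\le MJy\,(2\zeta-\varepsilon_0\kappa/2)+C\lambda J\le C\lambda J. \qedhere
\]
\end{proof}

\subsection{Upper Range: $\bar\delta>\theta_2$}
\begin{proposition}
\label{pro:hardins}
Let $\Delta$ be mixed with $\bar\delta>\theta_2$. In each of the settings (F) and (E), there is $\varepsilon>0$ such that it is NP-hard to distinguish the following two kinds of $\Delta$-networks:
\begin{itemize}
\item some $s\in\{0,\frac12\}^N$ has $\Pi(s)\ge\varepsilon\sum_n\Gamma_n$;
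\item the defender is not insurable.
\end{itemize}
In (E), the discount ratio is a constant that depends only on $\Delta$.
\end{proposition}
\begin{proof}
If $\bar\delta>\theta_3$, take $\delta_+=\bar\delta$, $\delta_-=\min\Delta$, and $G=f_+$. Then $G(\frac12)>0$ by Lemma \ref{lem:shape}(b).

If $\bar\delta<\theta_3$, take $\delta_-=\bar\delta$ and $\delta_+=\max\Delta$, which is at least $1$. At $t=\delta_-\delta_+$, we have $f_-+tf_+=f_--q_-h$. This function is positive at $\frac12$ by Lemma \ref{lem:shape}(c). Take $G=f_-+tf_+$ with $t$ slightly smaller, so that still $G(\frac12)>0$.

In both cases, $G$ is one of the sealed cases of Lemma \ref{lem:real}, and $G(u)/u\le G'(0)<0$ on $(0,1-\bar\delta]$. On $[1-\bar\delta,1]$, which contains $\frac12$, we have $G=Ah-B$ with $A/4>B>0$. There, $G(u)/u=A(1-u)-B/u$ is strictly concave, negative at both ends, and positive at $\frac12$. Its maximum $\sigma>0$ is attained only at $u^*=\sqrt{B/A}<\frac12$. Apply Lemma \ref{lem:main}(i) with $\ell=\frac12$ and a small constant $\lambda$, and recall that $\sum_n\Gamma_n=O(J)$.
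\end{proof}

\begin{remark}[Exclusions]
Proposition \ref{pro:hardins} applies to every family of coverage vectors between $\{0,\frac12\}^N$ and $[0,1]^N$. In this range, adding a list of excluded devices to the half-coverage contract of \cite{flipin} is enough to make insurability NP-hard.
\end{remark}

\subsection{Middle Range: $\theta_1<\bar\delta<\theta_2$}
\begin{proposition}
\label{pro:hardapprox}
Let $\Delta$ be mixed with $\theta_1<\bar\delta<\theta_2$. In each of the settings (F) and (E), it is NP-hard to find a contract with $\Pi(s)\ge2^{-N}\Pi^*$ on $\Delta$-networks.
\end{proposition}
\begin{proof}
Take $\delta_-=\bar\delta$, $\delta_+=\max\Delta\ge1$, and $G=f_-$. By Lemma \ref{lem:shape}(d), Lemma \ref{lem:main}(ii) applies with $\ell=1$. Choose a sufficiently small $\lambda$, with $O(N)$ bits, such that $C\lambda<2^{-N}$. A contract as in the statement earns at least $2^{-N}J$ for a yes-instance and less than $2^{-N}J$ for a no-instance. Its profit can be evaluated exactly by Lemma \ref{lem:profit}.
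\end{proof}

This proof uses an exponentially small $\lambda$, so in (E) the discount ratio is exponentially close to $1$. An inverse polynomial $\lambda$ suffices to exclude any given inverse polynomial fraction of $\Pi^*$.

\subsection{Lower Range: $\bar\delta<\theta_1$}
Lemma \ref{lem:main} no longer applies in this range, but the kink of $f_{\bar\delta}$ still encodes a binary choice.

\begin{proposition}
\label{pro:noptas}
Let $\Delta$ be mixed with $\bar\delta<\theta_1$. In each of the settings (F) and (E), there is $\rho'<1$ such that it is NP-hard to find a contract with $\Pi(s)\ge\rho'\Pi^*$ on $\Delta$-networks.
\end{proposition}
\begin{proof}
Take $\delta_-=\bar\delta$ and $\delta_+=\max\Delta\ge1$. The function $f_-$ is continuous and not concave, so its concave envelope has an affine piece whose two ends lie on the graph of $f_-$. Thus, there are an affine function $L$ and points $0\le v_0<v_1\le1$ such that $\psi=f_--L$ is nonpositive and vanishes at $v_0$ and $v_1$. By strict concavity, $\psi$ has at most one zero on each interval of Lemma \ref{lem:shape}(a), so it has no other zeros. With $\bar x=(x_1+x_2+x_3)/3$, define
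\[
F(x)=F^*+\sum_{i=1}^3\psi(x_i)-\Big(\bar x-\frac{v_0+2v_1}{3}\Big)^2,
\]
where the constant $F^*$ makes $F(0)=0$. Since $-\bar x^2=2\delta_+f_+(\bar x)-\bar x$, Lemmas \ref{lem:closure} and \ref{lem:real} show that $F$ is realizable.

The maximum of $F$ is $F^*$, attained exactly at the permutations of $(v_0,v_1,v_1)$. Call $x$ good if two coordinates exceed $(v_0+v_1)/2$ and the third is less than this value. By compactness, $F\le F^*-\kappa$ at all other points, for some $\kappa>0$. The origin is not good, so $F^*\ge\kappa$.

Build the network as before, without the switch. Use a gadget for $F$ with $\varepsilon=\varepsilon_0\kappa/12$ and $M\ge10/\varepsilon$, and a small constant $\lambda$ with $C\lambda\le M\varepsilon$. For a yes-instance, cover the true pairs at level $v_1$, the false pairs at level $v_0$, and nothing else. Then (R2) gives $\Pi^*\ge MJ(F^*-4\varepsilon)$. For a no-instance, rounding at $(v_0+v_1)/2$ shows that under any contract at least $\varepsilon_0J$ gadgets have inputs that are not good. Then (R1) gives $\Pi^*\le MJ(F^*-8\varepsilon)$. Since $F^*\ge12\varepsilon$, any $\rho'$ strictly between $(F^*-8\varepsilon)/(F^*-4\varepsilon)$ and $1$ has the required property.
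\end{proof}

We can now collect the results of Sections \ref{sec:Easy} and \ref{sec:Hard}.

\begin{proposition}[Classification]
Let $\Delta$ be a finite nonempty set of positive rationals. For per-device coverage on $\Delta$-networks, exactly one of the following cases applies.
\begin{itemize}
\item If $\Delta$ is not mixed, then $s\equiv\frac12$ or $s\equiv0$ is optimal.
\item If $\Delta$ is mixed and $\bar\delta<\theta_1$, insurability is decidable in polynomial time. Some constant fraction of $\Pi^*$ can be earned in polynomial time, and earning some constant fraction below $1$ is NP-hard.
\item If $\Delta$ is mixed and $\theta_1<\bar\delta<\theta_2$, insurability is decidable in polynomial time, and earning $2^{-N}\Pi^*$ is NP-hard.
\item If $\Delta$ is mixed and $\bar\delta>\theta_2$, insurability is NP-hard.
\end{itemize}
\end{proposition}
\begin{proof}
Combine Propositions \ref{pro:closed}--\ref{pro:noptas}.
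\end{proof}

\section{Numerical Examples}
\label{sec:Num}
Both examples have two nodes that point to each other and have equal loss parameters. The nodes then have a common exposure $\Gamma$, and $(1-\eta^2)\mu_2=q_{\delta_2}+\eta q_{\delta_1}$, with the symmetric formula for $\mu_1$.

\begin{example}[Exclusion Creates Insurability]
Let $\delta_1=\frac12$ and $\delta_2=4$. By Lemma \ref{lem:shape}(c), a common level $t$ earns at most $\Gamma(-\frac14+\frac18)h(t)\le0$. We have $\mu_1<0$, and $\mu_2$ has the sign of $\frac18-\frac\eta4$. By Proposition \ref{pro:test}, per-device coverage is profitable exactly when $\eta<\frac12$.
\end{example}

\begin{example}[The Test Fails Above $\theta_2$]
Let $\delta_1=\frac34$, $\delta_2=\frac75$ and $\eta=\frac{24}{25}$. The slopes are $-\frac38$ and $\frac5{14}$, so $\mu_1$ and $\mu_2$ are both negative. Every sufficiently small nonzero contract loses money. Nevertheless, half coverage earns $\Gamma(-\frac1{12}+\frac5{56})=\Gamma/168$.
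\end{example}

\section{Conclusion}
\label{sec:Con}
In this paper, we have classified per-device linear coverage in the centralized \texttt{FlipIn} game with periodic strategies and linear influence. The half-coverage rule extends to every network whose risk ratios exceed $\theta_3$. For every fixed set of rational ratios on both sides of $\theta_3$, finding an optimal contract is NP-hard. The thresholds $\theta_1$ and $\theta_2$ then mark exactly where constant-factor approximation and the insurability decision become hard. Our constructions use directed influence and nodes of large in-degree. Whether the same thresholds govern undirected networks of bounded degree remains open.

\section*{Appendix A: Proof of Lemma \ref{lem:shape}}
If $\delta\ge1$, then $f_\delta=q_\delta h$ and all applicable claims are immediate. Let $\delta<1$, and write $\tau=1-\delta$, $f=f_\delta$ and $q=-\delta/2$. Both formulas in (\ref{eq:f}) equal $-\tau/2$ at $\tau$ and have bounded derivatives on their intervals, so $f$ is Lipschitz. On $[0,\tau]$, we have $|f(u)|\le u/2$. On $[\tau,1]$, both $h(u)/(2\delta)$ and $\tau$ lie in $[0,u]$, so $|f(u)|\le u$.

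(a) On $[0,\tau]$, the derivative $f'(u)=-\delta/(2(1-u)^2)$ is strictly decreasing and at most $q$. On $[\tau,1]$, we have $f''=-1/\delta$. At $\tau$, the derivative jumps upward from $-1/(2\delta)$ to $1-1/(2\delta)$.

(b) On $[0,\tau]$, we have $f(u)\le qu$. If $\delta\le\frac12$, the maximum on $[\tau,1]$ is $f(\tau)<0$. If $\delta>\frac12$, it is
\[
f(\tfrac12)=\frac{8\delta^2-8\delta+1}{8\delta},
\]
which has the sign of $\delta-\theta_3$. Both claims follow.

(c) On $[0,\tau]$, we have $f(u)\le qu\le qh(u)$. On $[\tau,1]$,
\[
f-qh=\frac{1+\delta^2}{2\delta}\,h-\tau .
\]
If $\delta\le\frac12$, this is largest at $\tau$, where it is nonpositive. If $\delta>\frac12$, it is largest at $\frac12$. Its value there is $(9\delta^2-8\delta+1)/(8\delta)$, which has the sign of $\delta-\theta_2$.

(d) On $(0,\tau]$, we have $(qu-f(u))/u^2=\delta/(2(1-u))\in[\frac\delta2,\frac12]$. In particular, $f(u)/u<q$ there. On $[\tau,1]$,
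\[
\frac{f(u)}u=\frac{1-u}{2\delta}-\frac\tau u .
\]
The right side is strictly concave for $u>0$, and it peaks at $u^*=\sqrt{2\delta(1-\delta)}<1$. If $\delta\le\frac13$, then $u^*\le\tau$, so $f(u)/u\le f(\tau)/\tau<q$ on $[\tau,1]$. If $\delta>\frac13$, then $u^*>\tau$ and
\[
\frac{f(u^*)}{u^*}-q=\frac{1+\delta^2-2u^*}{2\delta}.
\]
This has the sign of $(1+\delta^2)^2-8\delta(1-\delta)=\delta^4+10\delta^2-8\delta+1$. The polynomial is convex, negative at $\frac13$, and positive at $1$. It therefore has exactly one root $\theta_1$ in $(\frac13,1)$, and on this interval it has the sign of $\delta-\theta_1$. This proves the second claim. For $\delta<\theta_1$, the continuous function $qu-f(u)$ is positive on $[\tau,1]$, and the first claim follows by compactness.

\section*{Appendix B: Proof of Lemma \ref{lem:gap}}
By the PCP theorem \cite{as,almss}, there is $\varepsilon_1\in(0,1)$ such that it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least an $\varepsilon_1$ fraction of the clauses. We apply a textbook variant of Schaefer's reduction \cite{schaefer}. Let $R$ be the relation that exactly one of three entries is true. For each variable $z$, introduce a variable $\bar z$ that stands for its negation.

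For a clause $l_1\vee l_2\vee l_3$, take fresh variables $e_1,\dots,e_6$ and impose seven constraints. The first is $R(e_5,e_5,e_6)$, which forces $e_5$ to be false. The next three are $R(z,\bar z,e_5)$ for the variable $z$ of each literal, and they force $\bar z=\neg z$. The last three are
\[
R(\bar l_1,e_1,e_2),\quad R(l_2,e_2,e_3),\quad R(\bar l_3,e_3,e_4).
\]
If all three literals are false, the outer constraints make $e_2$ and $e_3$ false, and the middle one fails. If $l_2$ is true, take $(e_1,e_2,e_3,e_4)=(l_1,0,0,l_3)$. If $l_2$ is false and $l_1$ is true, take $(0,1,0,l_3)$. The remaining case is symmetric.

Thus, a satisfiable formula gives a satisfiable instance, and each violated clause forces a violation among its own seven constraints. Complementing all truth values turns ``exactly one'' into ``exactly two''. The lemma holds with $\varepsilon_0=\varepsilon_1/7$.

\end{document}
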